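# Block Sampling Can Slow Frank-Wolfe to a Logarithmic Rate on a Fixed Polynomial Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex objectives, randomized block Frank-Wolfe (RB-FW) with its usual diminishing step size is known to reduce the smallest expected duality gap at rate $\mathcal O(1/\log t)$. This paper shows that the exponent of this logarithm cannot be improved, even for one fixed polynomial of degree six in six variables over a box. Whenever at least one block is skipped per iteration, and for an open set of initial points, the expected gap is at least $(\log t)^{-1-o(1)}$ at every iteration. The same program matches the exponent of the known bound for every predefined step size proposed by Zhang, Wang, Romero, and Giannakis. The slowdown is caused by sampling, since classical Frank-Wolfe has a polynomial rate on each fixed polynomial program over a polytope. In the example, the early block draws set a random barrier that the later sampling noise must cross, and the crossing time has a very heavy tail.

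## I. Introduction

The Frank-Wolfe (FW) method [2] accesses its feasible set only through linear minimization. Over a Cartesian product, its iterations can be made cheaper by updating one random block [3] or a random batch of blocks [4]. Zhang, Wang, Romero, and Giannakis [1] designed feasible step sizes for this method, RB-FW, and analyzed it for nonconvex objectives. They bounded the smallest expected gap by $\mathcal O(1/\sqrt t)$ under line search, extending [5], but only by $\mathcal O(1/\log t)$ under their standard predefined step size. An $\mathcal O(1/\sqrt t)$ bound is now also available for deterministic block schedules with short steps [6].

One might expect the logarithm to disappear once a polynomial program is fixed, because Łojasiewicz inequalities then apply. Such inequalities give improved rates for FW variants [7], [8]. For randomly selected blocks, the result of [7] is local and needs an extra condition that keeps the iterates near the solution. Under a global inequality of this kind, the known almost sure and expected rates of stochastic gradient descent agree [9].

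Existing lower bounds do not decide the question. Those in [10], [11] concern convex objectives. The closest ones concern fictitious play in identical-interest games, which is FW with harmonic steps on a multilinear objective. That method can need exponentially [12] or doubly exponentially [13] many iterations in the number of actions or players, respectively. However, the games grow with the target accuracy, so these results do not give a logarithmic rate on any single problem.

This paper constructs one polynomial program over a box on which the bound of [1] has the right exponent. The same program works for every predefined step size proposed in [1] and every batch size smaller than the number of blocks. With the standard step size, an expected gap of $\epsilon$ takes $\exp(\epsilon^{-1+o(1)})$ iterations. The expected objective approaches its limit more slowly than every power of $1/\log t$. A complementary upper bound shows that classical FW needs only polynomially many iterations in $1/\epsilon$ on any fixed polynomial program over a polytope. Skipping even one block per iteration can therefore cost exponentially in the criterion of [1].

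Section II recalls RB-FW and its known guarantee. Section III presents the program and the lower bound, and Section IV compares it with classical FW and line search. Section V concludes. The lemmas and corollaries are proved in the Appendix.

As for notation, boldface letters are vectors, $\log$ is the natural logarithm, and $\operatorname{sgn}(0):=1$. The symbol $\sim$ means that a ratio tends to one. Positive constants $c,C$ may change from line to line, but never depend on an iteration index or on the block draws.

## II. Preliminaries

Consider the program
$$\min_{\mathbf x\in\mathcal X} f(\mathbf x),\qquad \mathcal X=\mathcal X_1\times\cdots\times\mathcal X_{N_b},\tag{1}$$
where each $\mathcal X_i$ is convex and compact and $\nabla f$ is Lipschitz on $\mathcal X$. Fix a batch size $B$, and set $\alpha:=B/N_b$.

> **Algorithm 1 (RB-FW).** Starting from $\mathbf x^0\in\mathcal X$, repeat for $t=0,1,\ldots$
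> 1. Draw a uniformly random set $\mathcal B_t$ of $B$ blocks, independently of the past.
> 2. For $i\in\mathcal B_t$, find $\mathbf s_i^t\in\arg\min_{\mathbf s\in\mathcal X_i}\langle\mathbf s,\nabla_i f(\mathbf x^t)\rangle$.
> 3. Set $\mathbf x_i^{t+1}=(1-\gamma_t)\mathbf x_i^t+\gamma_t\mathbf s_i^t$ for $i\in\mathcal B_t$, and keep the other blocks.

The choice $B=N_b$ gives classical FW. Over a box, step 2 is taken to return the right endpoint of a coordinate when its partial derivative is negative, and the left endpoint otherwise. Remark 1 removes the dependence on this tie rule.

The duality gap and the criterion of [1] are
$$g(\mathbf x):=\max_{\mathbf s\in\mathcal X}\langle\mathbf x-\mathbf s,\nabla f(\mathbf x)\rangle,\qquad g_t:=\min_{k\le t}\mathbb E\,g(\mathbf x^k).\tag{2}$$
The gap is a sum of nonnegative block gaps $g^{(i)}$, and it vanishes exactly at stationary points. Smoothness gives a constant $C_0>0$ such that
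$$f(\mathbf x^{k+1})\le f(\mathbf x^k)-\gamma_k\sum_{i\in\mathcal B_k}g^{(i)}(\mathbf x^k)+C_0\gamma_k^2.\tag{3}$$
Let $\tau_t:=\alpha\sum_{k<t}\gamma_k$. Summing the expectation of (3) yields the bound of [1, Theorem 3] for predefined steps in $(0,1]$:
$$g_t\le\frac{f(\mathbf x^0)-\min_{\mathcal X}f+C_0\sum_{k\le t}\gamma_k^2}{\tau_{t+1}}.\tag{4}$$

The step sizes proposed in [1] are
$$\gamma_t=\frac{2}{qt^\rho+2},\qquad q\in(0,\alpha],\quad \rho\in(1/2,1],\tag{5}$$
and the positive sequence with $\gamma_0=1$ and $(1-\alpha\gamma_{t+1})/\gamma_{t+1}^2=1/\gamma_t^2$. To treat them together, call a sequence *regular* if $\gamma_0=1$ and
$$\beta_k:=\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\in(0,1),\qquad \beta_k\sim\frac{q\rho}{2}k^{\rho-1},\tag{6}$$
for some $q,\rho$ as in (5). The family (5) is regular. The recursive sequence has $\beta_k=\alpha/(1+\gamma_{k+1}/\gamma_k)\to\alpha/2$, so it is regular with $q=\alpha$ and $\rho=1$.

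Regular steps decrease and satisfy
$$\gamma_k\ge\frac1{k+1},\qquad\gamma_k\sim\frac{2}{qk^\rho},\qquad\gamma_k-\gamma_{k+1}=\mathcal O(k^{-1-\rho}).$$
Thus (4) reads $g_t=\mathcal O(1/\tau_t)$, where $\tau_t$ has order $\log t$ if $\rho=1$ and order $t^{1-\rho}$ otherwise. Moreover, $\beta:=\lim_k\beta_k\le\alpha/2$. Hence $A_k:=\gamma_ke^{\tau_k}$ obeys
$$\frac{A_{k+1}}{A_k}=1+(\alpha-\beta+o(1))\gamma_k,\qquad A_k\ge e^{\tau_k/3}\ \text{ for large }k.\tag{7}$$

## III. A Slow Polynomial Program for RB-FW

Unless stated otherwise, this section assumes regular steps and $1\le B<N_b$.

### A. The program

Block 1 is $(u,r,a,y)\in[-1,1]^2\times[0,1]^2$, and block 2 is $(v,b)\in[-1,1]\times[0,1]$. If $N_b>2$, the remaining blocks are intervals on which $f$ does not depend. The objective is
$$\boxed{\;f=(u+v)^2+r^2+a+b-y^2-2yQ,\qquad Q:=(u-v)^4a-4r^2b.\;}\tag{8}$$
Let $\bar{\mathbf x}$ be a point with $(u,r,a,y)=(1,1,0,1)$ and $(v,b)=(0,1)$.

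Informally, the variables play the following roles. While $y=0$, the others minimize the convex function $(u+v)^2+r^2+a+b$. Sampling makes $u-v$ fluctuate at scale $\sqrt{\gamma_t}$, and the oscillation of $r$ supplies the reference value $2|r|\approx\gamma_t$. The ratio $b/a$ settles at a random value set by the early draws. The variable $y$ escapes from zero once $Q>0$, which happens when the normalized fluctuation passes a barrier $\ell$ proportional to $(b/a)^{1/4}$. The gap is large during this escape.

Crossing the barrier takes about $e^{\ell^2/2}$ units of $\tau$, whereas a barrier near $\ell$ arises with probability $e^{-o(\ell^2)}$. Late escapes are therefore likely enough to keep the expected gap large. The normalization of the fluctuations is the usual one in stochastic approximation [14], [15]. The use of random barriers to produce heavy tails goes back to trap models such as [16].

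### B. Dynamics before the escape

Let $\xi_k$ and $\xi_k'$ indicate that blocks 1 and 2 belong to $\mathcal B_k$, and let $\mathcal F_k$ be generated by $\mathcal B_0,\ldots,\mathcal B_{k-1}$. Set
$$p:=\mathbb P(\xi_k=1,\ \xi_k'=0)=\frac{B(N_b-B)}{N_b(N_b-1)}>0.$$
Write $\mathbb P_n,\mathbb E_n$ for conditioning on the event that $\xi_k=1$ and $\xi_k'=0$ for all $k<n$. This event has probability $p^n$, and it is assumed throughout the present subsection.

At $\bar{\mathbf x}$, the gradient of block 1 is $(2,18,-1,6)$. For $\mathbf x^0$ near $\bar{\mathbf x}$, the first iteration therefore gives $(u_1,r_1,a_1,y_1)=(-1,-1,1,0)$ and $(v_1,b_1)=(v_0,b_0)$. With $\sigma_k:=-\operatorname{sgn}(u_k+v_k)$, define the *free sequences* for all $k\ge1$ by
$$\begin{aligned}
u_{k+1}&=u_k+\gamma_k\xi_k(\sigma_k-u_k), & a_{k+1}&=(1-\gamma_k\xi_k)a_k,\\
v_{k+1}&=v_k+\gamma_k\xi_k'(\sigma_k-v_k), & b_{k+1}&=(1-\gamma_k\xi_k')b_k,\\
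r_{k+1}&=r_k-\gamma_k\xi_k(\operatorname{sgn}(r_k)+r_k).
\end{aligned}\tag{9}$$
Let $Q_k$ be the corresponding value of $Q$, and define the escape time
$$T:=\inf\{k\ge1:\ \xi_k=1,\ Q_k>0\}.$$
Since $\partial_yf=-2(y+Q)$, RB-FW has $y_k=0$ and agrees with (9) for $1\le k\le T$. It then sets $y_{T+1}=\gamma_T$.

The difference $w_k:=u_k-v_k$ satisfies
$$w_{k+1}=(1-\alpha\gamma_k)w_k+\gamma_k\zeta_k,\qquad \zeta_k:=(\xi_k-\alpha)(\sigma_k-u_k)-(\xi_k'-\alpha)(\sigma_k-v_k).\tag{10}$$
Define also the signs $\pi_1:=-1$ and $\pi_{k+1}:=(1-2\xi_k)\pi_k$. For $k\ge n$, each of
$$\xi_k-\alpha,\qquad \xi_k'-\alpha,\qquad \pi_k(\xi_k-\alpha),\qquad \zeta_k\tag{11}$$
is a martingale difference bounded by 4.

Fix $\kappa\in(1/2,\rho)$. Call an index $j>n$ *typical* if the sum of each sequence in (11) over $n\le k<j$ has magnitude at most $j^\kappa$. Azuma's inequality gives
$$\mathbb P_n(j\text{ is not typical})\le8\exp(-j^{2\kappa-1}/32).\tag{12}$$
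Consequently, the event $\mathcal G_n$ that all $j>n$ are typical has $\mathbb P_n(\mathcal G_n)\to1$.

Finally, put $\mu:=\alpha-\beta/2$, $V:=p/\mu$, and
$$Z_k:=\frac{w_k}{\sqrt{V\gamma_k}},\qquad \ell_n:=\frac{(b_0/a_n)^{1/4}}{\sqrt V},\qquad n':=\lceil n\log n\rceil.$$
Here $a_n=\prod_{k=1}^{n-1}(1-\gamma_k)$ is deterministic. Because $\sum_{k<n}\gamma_k\ge(2/q-o(1))\log n$ and $q\le\alpha<1$,
$$a_n=\mathcal O(n^{-2-c}),\qquad n'=o(\ell_n^2),\qquad \ell_n^2\gamma_{n'}\to\infty.\tag{13}$$

**Lemma 1.** *There is a neighborhood $\mathcal U$ of $\bar{\mathbf x}$ in $\mathcal X$, depending on the steps, with the following property. Fix $\mathbf x^0\in\mathcal U$ and let $n\to\infty$. Then $u_k+v_k=o(1)$ uniformly over $k\ge n$ and all draws. Moreover, uniformly on $\mathcal G_n$:*

*(a) for all $k\ge n$,*
$$a_k=(1+o(1))a_ne^{\tau_n-\tau_k},\quad b_k=(1+o(1))b_0e^{\tau_n-\tau_k},\quad |r_k|=(1+o(1))\gamma_k/2;$$

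*(b) $|w_k|\le\delta_n$ for all $k\ge n'$, where $\delta_n\to0$ is deterministic;*

*(c) $r_k\neq0$ and $Q_k<0$ for $1\le k\le n'$, once $n$ is large.*

*Proof.* Given in Appendix A.

By part (a), on $\mathcal G_n$ and uniformly over $k\ge n$,
$$Q_k=V^2\gamma_k^2a_k\left[Z_k^4-(1+o(1))\ell_n^4\right].\tag{14}$$
The escape is thus governed by the passage of $|Z_k|$ through $\ell_n$. The next lemma controls this passage in both directions. Let $\phi_\lambda(z):=e^{\lambda z^2/2}$.

**Lemma 2.** *Fix $\lambda>0$ and $\mathbf x^0\in\mathcal U$. For $k\ge n$, one has $Z_{k+1}^2-Z_k^2=o(1)$ and*
$$\frac{\mathbb E_n[\phi_\lambda(Z_{k+1})\mid\mathcal F_k]}{\phi_\lambda(Z_k)}=1+\mu\lambda\gamma_k\left[1+(\lambda-1)Z_k^2+o(1)(1+Z_k^2)\right].\tag{15}$$
*The $o(1)$ terms vanish as $n\to\infty$ and $w_k\to0$, uniformly over $k$ and the draws.*

*Proof.* Given in Appendix B.

### C. Lower bound on the expected gap

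**Theorem 1.** *Apply RB-FW to (8) with $1\le B<N_b$, regular steps, and $\mathbf x^0\in\mathcal U$. For every $\delta>0$ there is a $c>0$ such that*
$$\mathbb E\,g(\mathbf x^t)\ge c\,(1+\tau_t)^{-1-\delta}\qquad\text{for all }t\ge0.\tag{16}$$
*Together with (4), this gives $g_t=\tau_t^{-1-o(1)}$.*

*Proof.* Fix $\epsilon\in(0,1)$ and let $t\to\infty$. Constants may depend on $\epsilon$. Choose the smallest $n$ with $(1-\epsilon)^4\ell_n^2\ge2\log\tau_t$, and write $\ell:=\ell_n$. Since $\ell_{n+1}/\ell_n\to1$,
$$\frac{\ell^2}{2}\sim\frac{\log\tau_t}{(1-\epsilon)^4}.\tag{17}$$
Let $K$ and $K'$ be the largest indices with $\tau_K\le\tau_t-\ell-3$ and $\tau_{K'}\le\tau_t-2$. The increments of $\tau$ are at most one, so for large $t$
$$\tau_{K'}-\tau_K\ge\ell,\qquad \tau_t-\tau_K\le\ell+4,\qquad K\ge\tau_K\ge\tau_t/2>n'.\tag{18}$$
In particular, $\gamma_K\ell^2\to0$. The proof bounds from below the probability of an escape between $K$ and $K'$, and then the resulting gap at time $t$.

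*Step 1: an early crossing is unlikely.* Take $\lambda=1-\epsilon$. When $k\ge n$ and $|w_k|\le\delta_n$, the bracket in (15) is at most $2-\epsilon Z_k^2/2$. The function $\phi_\lambda(z)(2-\epsilon z^2/2)$ is bounded above, so
$$\mathbb E_n[\phi_\lambda(Z_{k+1})\mid\mathcal F_k]\le\phi_\lambda(Z_k)+C\gamma_k.$$
Let $\nu_0$ be the first $k\ge n'$ with $|Z_k|\ge(1-\epsilon)\ell$ or $|w_k|>\delta_n$. Since $|w_{n'}|\le2$, (13) gives $Z_{n'}^2=o(\ell^2)$, and hence $\phi_\lambda(Z_{n'})\le\tau_t$. Summing the last display up to $\min\{\nu_0,K\}$ yields
$$\mathbb E_n\phi_\lambda(Z_{\min\{\nu_0,K\}})\le C\tau_t.$$
On $\mathcal G_n$, Lemma 1(b) excludes the second reason for stopping. Markov's inequality therefore gives
$$\mathbb P_n\Big(\mathcal G_n,\ \max_{n'\le k\le K}|Z_k|\ge(1-\epsilon)\ell\Big)\le C\tau_te^{-(1-\epsilon)^3\ell^2/2}\to0.$$
Let $\mathcal A\in\mathcal F_K$ be the event that all indices in $(n,K]$ are typical and $\max_{n'\le k\le K}|Z_k|<(1-\epsilon)\ell$. Then $\mathbb P_n(\mathcal A)\ge1/2$ for large $t$.

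*Step 2: a crossing between $K$ and $K'$ is not too unlikely.* Condition on any history in $\mathcal A$, and denote the conditional law and mean by $\mathbb P'$ and $\mathbb E'$. Let $\nu$ be the first $k\ge K$ with $|Z_k|\ge(1+\epsilon)\ell$. For $K\le k<\nu$ one has $|w_k|\le2\ell\sqrt{V\gamma_K}\to0$, so Lemma 2 applies.

Take $\lambda=1+\epsilon$, and set
$$X_k:=\phi_\lambda(Z_{\min\{k,\nu\}}),\qquad m_k:=\mathbb E'X_k,\qquad M:=2e^{(1+\epsilon)^3\ell^2/2}.$$
The first assertion of Lemma 2 shows that $1\le X_k\le M$. The bracket in (15) is now at least $(1+\epsilon Z_k^2)/2$. With the increasing convex function $J(x):=x(1+\log x)$ on $[1,\infty)$, Jensen's inequality gives, for $K\le k<K'$,
$$m_{k+1}-m_k\ge c\gamma_k\,\mathbb E'\big[J(X_k)\mathbf 1_{\{\nu>k\}}\big]\ge c\gamma_k\big[J(m_k)-J(M)\,\mathbb P'(\nu\le K')\big].$$

Suppose that $\mathbb P'(\nu\le K')\le1/(2J(M))$. Since $J(m_k)\ge1$, it follows that
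$$m_{k+1}\ge m_k\left[1+\tfrac c2\gamma_k(1+\log m_k)\right].$$
As $\gamma_K\log M\to0$, taking logarithms gives
$$1+\log m_{k+1}\ge(1+\tfrac c4\gamma_k)(1+\log m_k).$$
By (18), this implies $1+\log m_{K'}\ge e^{c\ell/8}$, which contradicts $\log M=\mathcal O(\ell^2)$. Hence $\mathbb P'(\nu\le K')>1/(2J(M))$.

Given the past, block 1 is drawn at time $\nu$ with probability $\alpha$. Also, by (12) and (18), the probability that some index beyond $K$ is not typical decays faster than every power of $\tau_t$. It is therefore $o(1/J(M))$. For large $t$, the event
$$\mathcal D:=\mathcal A\cap\mathcal G_n\cap\{\nu\le K',\ \xi_\nu=1\}$$
thus satisfies
$$\mathbb P_n(\mathcal D)\ge\frac{\alpha}{8J(M)}.\tag{19}$$
On $\mathcal D$, Lemma 1(c) and (14) give $Q_k<0$ for $1\le k\le K$, and $Q_\nu>0$. Consequently, $K<T\le K'$.

*Step 3: the escape is still under way at time $t$.* Work on $\mathcal D$. Since $\partial_bf=1+8yr^2>0$ on the entire box, the $b$-coordinate of RB-FW equals $b_k$ even after time $T$. Lemma 1(a), (7), and $\tau_n\le n=o(\tau_t)$ give
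$$b_T/\gamma_T\le2e^{\tau_n-\tau_T/3}\to0.$$
Everywhere on the box,
$$\partial_yf=-2(y+Q)\le-2(y-4b).$$
Now $y_{T+1}=\gamma_T>4b_T$, and $b_k$ never increases. By induction, every later update of block 1 moves $y$ toward 1. In terms of the free sequence $a_k$, Lemma 1(a) and (18) give
$$1-y_t=\prod_{k=T}^{t-1}(1-\gamma_k\xi_k)=\frac{a_t}{a_T}\in[e^{-\ell-5},e^{-1}].$$
The contribution of $y$ to the gap then shows that
$$g(\mathbf x^t)\ge2(y_t-4b_t)(1-y_t)\ge e^{-\ell-5}.\tag{20}$$

Combining (19) and (20), and using $n=o(\ell^2)$ and (17), yields
$$\mathbb E\,g(\mathbf x^t)\ge\frac{\alpha\,p^ne^{-\ell-5}}{8J(M)}=\tau_t^{-(1+\epsilon)^3/(1-\epsilon)^4+o(1)}.$$
A sufficiently small $\epsilon$ proves (16) for large $t$. For each remaining $t$, block 2 is still untouched with positive probability, in which case $g(\mathbf x^t)\ge b_0>0$. Reducing $c$ completes the proof. ∎

The theorem determines the exponent of $g_t$ for the whole family (5). The same program also shows that extending the family to $\rho\le1/2$ cannot give an exponent better than $1/2$.

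**Corollary 1.** *Apply RB-FW to (8) with $1\le B<N_b$, $\mathbf x^0=\bar{\mathbf x}$, and $\gamma_t=2/(qt^\rho+2)$, where $q\in(0,\alpha]$. Then*
$$g_t=\begin{cases}(\log t)^{-1-o(1)},&\rho=1,\\ t^{-\min\{\rho,\,1-\rho\}+o(1)},&0<\rho<1.\end{cases}$$
*The first case also holds for the recursive step size of [1].*

The expected objective converges more slowly still.

**Corollary 2.** *Under the assumptions of Theorem 1, $\mathbb Ef(\mathbf x^t)$ has a limit $f_\infty$, and*
$$\tau_t^{\,\delta}\left(\mathbb Ef(\mathbf x^t)-f_\infty\right)\to\infty\qquad\text{for every }\delta>0.$$

*Proof.* Both corollaries are established in Appendix C.

*Remark 1.* For almost every $\mathbf x^0\in\mathcal U$, Theorem 1 holds under any tie rule. Let $\mathbb F$ be the countable field generated by the steps, and suppose that $v_0\notin\mathbb F$ and $b_0\notin\mathbb F(v_0)$. In (9), $u_k,r_k,a_k\in\mathbb F$, while $v_k$ and $b_k$ are nonconstant affine functions of $v_0$ and $b_0$, respectively, with coefficients in $\mathbb F$. Hence $u_k+v_k\ne0$. On $\mathcal G_n$ one also has $r_k\ne0$, and therefore $Q_k\neq0$. On $\mathcal D$, no tie affects blocks 1 and 2 through time $T$, and Step 3 uses only strict signs.

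*Remark 2.* The $o(1)$ in Theorem 1 cannot be removed by any fixed program. Indeed, (3) implies $\sum_k\gamma_kg_k<\infty$ for regular steps. Since $g_k$ is nonincreasing, this forces $\tau_tg_t\to0$. Returning a random iterate does not avoid the lower bound either: any index $R\le t$ independent of the block draws has $\mathbb Eg(\mathbf x^R)\ge g_t$.

## IV. Comparison with Classical FW and Line Search

Program (8) is easy without sampling. For $B=N_b$, regular steps, and $\mathbf x^0=\bar{\mathbf x}$, all iterates with $t\ge1$ have $u_t=v_t=r_t$ and $b_t=y_t=0$. Equation (23) below gives $|r_t|\le\gamma_{t-1}$. Also $a_t\le\gamma_{t-1}$, because $1-\gamma_k<\gamma_k/\gamma_{k-1}$. Hence
$$g(\mathbf x^t)=10|r_t|(1+|r_t|)+a_t\le21\gamma_{t-1}.$$

This section shows that no other polynomial program over a polytope can make classical FW logarithmically slow. The tools are standard: curve selection, as in the Bochnak–Łojasiewicz inequality, and a reparametrization of objective values in the manner of [18].

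**Lemma 3.** *Let $f$ be a polynomial and $\mathcal X$ a polytope. The set $\mathcal S$ of values of $f$ at stationary points is finite and nonempty, and $\operatorname{dist}(f(\mathbf x),\mathcal S)\le Cg(\mathbf x)$ on $\mathcal X$.*

*Proof.* Given in Appendix D.

**Theorem 2.** *Let $f$ be a polynomial, let every $\mathcal X_i$ be a polytope, and let $1\le B\le N_b$. For regular steps,*
$$\mathbb E\min_{k\le t}g(\mathbf x^k)=\begin{cases}\mathcal O(t^{-\rho}),&\rho<1,\\ \mathcal O(t^{-\delta}),&\rho=1,\end{cases}\tag{21}$$
*where $\delta>0$ may depend on the program and the algorithm's parameters. For $B=N_b$, these are bounds on $g_t$. With exact line search over $\gamma_t\in[0,1]$, one has $g_t=\mathcal O(\log t/t)$ for every $B$.*

*Proof.* For $\epsilon\in(0,1]$, define
$$\Psi(s):=\int_0^s\frac{dz}{\epsilon+\operatorname{dist}(z,\mathcal S)}.$$
This function is increasing and $1/\epsilon$-Lipschitz, and it varies by at most $C\log(2/\epsilon)$ over $f(\mathcal X)$. If $g(\mathbf x)\ge\epsilon$, Lemma 3 bounds the denominator by $Cg(\mathbf x)$ on $[f(\mathbf x)-g(\mathbf x),f(\mathbf x)]$. In that case
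$$\Psi\big(f(\mathbf x)-\lambda g(\mathbf x)\big)\le\Psi(f(\mathbf x))-c\lambda,\qquad0\le\lambda\le1,\tag{22}$$
with $c$ independent of $\epsilon$.

Let $\chi_k$ indicate that $\mathcal B_k$ contains the first block of largest gap at $\mathbf x^k$. Given the past, $\chi_k$ is Bernoulli with mean $\alpha$, so these indicators are independent. The sum of block gaps in (3) is at least $\chi_kg(\mathbf x^k)/N_b$.

Take $K=\lceil t/2\rceil$ if $\rho<1$ and $K=\lceil\sqrt t\rceil$ if $\rho=1$, and put $\Gamma:=\sum_{k=K}^{t-1}\gamma_k$. If $g(\mathbf x^k)\ge\epsilon$ for all $K\le k<t$, then (3) and (22) give
$$\sum_{k=K}^{t-1}\gamma_k\chi_k\le C\log(2/\epsilon)+C\gamma_K\Gamma/\epsilon.$$
Choose $\epsilon=C_1\gamma_K+2e^{-\Gamma/C_1}$ with $C_1=4C$. For large $t$, $\epsilon\le1$ and the right-hand side is at most $\alpha\Gamma/2$. By Hoeffding's inequality, this event has probability at most $\exp(-\alpha^2\Gamma/(2\gamma_K))\le e^{-c\sqrt t}$. Since $g$ is bounded and $\Gamma$ has the order of $\tau_t$, (21) follows.

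For line search, compare with the step $\chi_kg(\mathbf x^k)/(N_bC_2)$, where $C_2:=\max\{2C_0,\max_{\mathcal X}g\}$. By (3), the objective decreases by at least $\chi_kg(\mathbf x^k)^2/(2N_b^2C_2)$. Applying (22) whenever $g(\mathbf x^k)\ge\epsilon$ yields
$$\sum_{k<t}\chi_kg(\mathbf x^k)\le t\epsilon+C\log(2/\epsilon).$$
Set $\epsilon=1/t$ and take expectations. ∎

*Remark 3.* On (8) with $\mathbf x^0\in\mathcal U$, $B<N_b$, and $\gamma_t=2/(\alpha t+2)$, the two theorems give
$$\min_{k\le t}\mathbb E\,g(\mathbf x^k)=(\log t)^{-1-o(1)},\qquad \mathbb E\min_{k\le t}g(\mathbf x^k)=\mathcal O(t^{-\delta}).$$
Runs reach small gaps quickly, but at any prescribed time enough of them are in the middle of an escape. Monitoring the gap and keeping the best iterate therefore changes the rate from logarithmic to polynomial.

## V. Concluding Summary

One polynomial over a box shows that the nonconvex bound of [1] has the correct exponent for all predefined step sizes proposed there and all $B<N_b$. With the standard step size, the smallest expected gap is $(\log t)^{-1-o(1)}$. In contrast, classical FW, line search, and selection of the best iterate have polynomial rates on every fixed polynomial program over a product of polytopes. The example tolerates perturbations of the initial point, but no stability under perturbations of the objective is claimed. The present argument does not decide whether a quadratic objective over a polytope can be equally slow.

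## Appendix

### A. Proof of Lemma 1

Begin with a neighborhood on which the first iteration is as described in Section III-B, $|v_0|\le1/2$, and $b_0\ge1/2$. It will be shrunk once more at the end.

*The sum $u_k+v_k$.* An iteration moves $d_k:=u_k+v_k$ in the direction $-\operatorname{sgn}(d_k)$ by at most $4\gamma_k$. Hence $|d_{k+1}|\le\max\{|d_k|,4\gamma_k\}$.

The first $n$ iterations form an initial segment of the deterministic trajectory that always updates block 1 and never block 2. Along that trajectory, each move has length at least $(1-|v_0|)\gamma_k$. Since $\sum_k\gamma_k=\infty$, the sign of $d_k$ changes infinitely often. After a change at time $j$, its magnitude stays at most $4\gamma_j$. Thus $d_n\to0$, and $\sup_{k\ge n}|d_k|=o(1)$ for all later draws.

*Weighted sums.* From now on, work on $\mathcal G_n$. Let $Y_k$ be any sequence in (11). Summation by parts and $\gamma_k-\gamma_{k+1}=\mathcal O(k^{-1-\rho})$ give
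$$\sup_{j>n}\Big|\sum_{k=n}^{j-1}\gamma_kY_k\Big|=\mathcal O(n^{\kappa-\rho}).$$
Since also $\sum_{k\ge n}\gamma_k^2\to0$, taking logarithms in (9) proves the claims on $a_k$ and $b_k$.

Next, unroll (10) from time $n$. The weights multiplying $\gamma_j\zeta_j$ are monotone in $j$ and lie in $[0,1]$. Another summation by parts gives
$$|w_k|\le2e^{\tau_n-\tau_k}+\mathcal O(n^{\kappa-\rho}).$$
Because $\gamma_k\ge1/(k+1)$, one has $\tau_{n'}-\tau_n\to\infty$. This proves (b).

*The sequence $r_k$.* If $0<|r_k|\le\gamma_{k-1}$ and $\xi_k=1$, then
$$-\operatorname{sgn}(r_k)\,r_{k+1}=\gamma_k-(1-\gamma_k)|r_k|\in\big[\gamma_k\gamma_{k-1}(1-\beta_{k-1}),\ \gamma_k\big].\tag{23}$$
By induction, $r_k$ is nonzero and has sign $\pi_k$ for $1\le k\le n$.

Let $\bar r_k$ start at $\bar r_1=-1$ and follow the last recursion in (9), with $\pi_k$ in place of the sign. Put $\eta_k:=\gamma_k/(2-\gamma_k)$ and $\Delta_k:=\bar r_k-\pi_k\eta_k$. Checking the two values of $\xi_k$ gives
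$$\Delta_{k+1}=(1-\gamma_k\xi_k)\Delta_k+\pi_{k+1}(\eta_k-\eta_{k+1}).\tag{24}$$
The estimates that follow are for $k\to\infty$, uniformly over large $n$ and over $\mathcal G_n$.

The signs $\pi_j$ alternate before time $n$. Afterwards, use
$$\alpha\pi_j=\tfrac12(\pi_j-\pi_{j+1})-\pi_j(\xi_j-\alpha).$$
It follows that $|\sum_{j\le k}\pi_j|\le Ck^\kappa$ for all $k\ge1$. Moreover,
$$\eta_j-\eta_{j+1}=2\beta_j\eta_j\eta_{j+1}=(\rho/q+o(1))j^{-1-\rho}.$$
Summing the leading term by parts, and the remainder absolutely, gives
$$R_k:=\sum_{j\ge k}\pi_{j+1}(\eta_j-\eta_{j+1})=\mathcal O(k^{\kappa-1-\rho})+o(k^{-\rho})=o(\gamma_k).$$

By (24),
$$\Delta_{k+1}+R_{k+1}=(1-\gamma_k\xi_k)(\Delta_k+R_k)+\gamma_k\xi_kR_k.$$
The products of the contraction factors satisfy $a_k/a_j\le Ce^{\tau_j-\tau_k}$ for all $1\le j\le k$. This follows from the estimate on $a_k$ after time $n$, and from $1-\gamma_j\le e^{-\alpha\gamma_j}$ before it. Therefore
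$$|\Delta_k+R_k|\le Ce^{-\tau_k}\Big(1+\sum_{j=1}^{k-1}\gamma_jA_j\frac{|R_j|}{\gamma_j}\Big).$$
By (7) and the Stolz–Cesàro theorem, the expression in parentheses is $o(A_k)$. Hence $\Delta_k=o(\gamma_k)$.

For large $n$, $\bar r_k$ consequently has sign $\pi_k$ for all $k\ge n$. Together with (23), induction gives $r_k=\bar r_k$ for every $k\ge1$. This completes (a).

*The sign of $Q_k$.* The preceding estimate and (13) provide a $k_0$, independent of $n$ and $\mathbf x^0$, such that $|r_k|\ge\gamma_k/4$ and $a_k<\gamma_k^2/128$ for $k_0\le k\le n$. For these indices,
$$Q_k\le16a_k-2r_k^2<0.$$
For $n\le k\le n'$, (13) gives $Z_k^2\le4/(V\gamma_{n'})=o(\ell_n^2)$, so $Q_k<0$ by (14).

It remains to treat $1\le k<k_0$. If $\mathbf x^0=\bar{\mathbf x}$, then $u_k+v_k=r_k\ne0$ and $Q_k\le r_k^4-4r_k^2<0$. These finitely many strict signs persist on a neighborhood of $\bar{\mathbf x}$. Taking $\mathcal U$ inside that neighborhood proves (c). ∎

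### B. Proof of Lemma 2

Since $\gamma_k/\gamma_{k+1}=1+\beta_k\gamma_k$, recursion (10) becomes
$$Z_{k+1}=(1-\mu_k\gamma_k)Z_k+\sqrt{\gamma_k}\,H_k,\qquad H_k:=\sqrt{\frac{\gamma_k}{V\gamma_{k+1}}}\,\zeta_k,$$
with deterministic $\mu_k\to\mu$. The $H_k$ are uniformly bounded martingale differences. Also,
$$\zeta_k=\sigma_k(\xi_k-\xi_k')+\mathcal O(|u_k|+|v_k|),$$
and Lemma 1 gives $|u_k|+|v_k|\le|u_k+v_k|+|w_k|=o(1)$. Since $\mathbb E_n(\xi_k-\xi_k')^2=2p$, it follows that $\mathbb E_n[H_k^2\mid\mathcal F_k]=2\mu+o(1)$.

Let $D:=(Z_{k+1}^2-Z_k^2)/2$ and $\omega:=\sqrt{\gamma_k(1+Z_k^2)}$, so that $\omega^2=\gamma_k+w_k^2/V=o(1)$. Expanding the square gives
$$D=\sqrt{\gamma_k}Z_kH_k+\mathcal O(\omega^2)=\mathcal O(\omega),$$
which is the first assertion. The same expansion gives
$$\mathbb E_n[D\mid\mathcal F_k]=\mu\gamma_k(1-Z_k^2)+o(\omega^2),\qquad\mathbb E_n[D^2\mid\mathcal F_k]=2\mu\gamma_kZ_k^2+o(\omega^2).$$
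Substituting these into $e^{\lambda D}=1+\lambda D+\lambda^2D^2/2+\mathcal O(\omega^3)$ proves (15). ∎

### C. Proofs of Corollaries 1 and 2

Theorem 1 covers the recursive step size and all $\rho>1/2$. For $\rho\le1/2$, (4) gives $g_t=\mathcal O(t^{-\rho}\log t)$. For the matching lower bound, let $r_k$ now denote the actual coordinate of RB-FW.

Since $\partial_rf=2r(1+8yb)$, an update of block 1 replaces $|r_k|$ by $\big|(1-\gamma_k)|r_k|-\gamma_k\big|$. This map is a $(1-\gamma_k)$-contraction with fixed point $\eta_k=\gamma_k/(2-\gamma_k)$. With $K=\lceil0.9t\rceil$, it follows that
$$\big||r_t|-\eta_t\big|\le\exp\Big(-\gamma_t\sum_{k=K}^{t-1}\xi_k\Big)+\eta_K-\eta_t.$$
By the strong law of large numbers, the exponential is almost surely $o(\gamma_t)$. Also, $\eta_K/\eta_t\to0.9^{-\rho}<1.1$. Hence, almost surely, $g(\mathbf x^t)\ge2|r_t|\ge\gamma_t/2$ for all large $t$. Fatou's lemma, together with the positivity noted at the end of the proof of Theorem 1, gives $\mathbb Eg(\mathbf x^t)\ge c\gamma_t$ for all $t$. This proves Corollary 1.

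For Corollary 2, (3) shows that $\mathbb Ef(\mathbf x^t)+C_0\sum_{k\ge t}\gamma_k^2$ is nonincreasing. It is bounded, so $f_\infty$ exists. Summing the expectation of (3) over $k\ge t$, and applying (16) with any $\delta'>0$, gives
$$\mathbb Ef(\mathbf x^t)-f_\infty\ge c\int_{\tau_t}^\infty\frac{ds}{(1+s)^{1+\delta'}}-Ct^{1-2\rho}.$$
Choose $\delta'<\min\{\delta,2\rho-1\}$. Since $\tau_t\le t$, the right-hand side is at least $c\tau_t^{-\delta'}$ for large $t$, and the claim follows. ∎

### D. Proof of Lemma 3

Two facts from real algebraic geometry are used [17, Chs. 8 and 9]. First, a real polynomial has finitely many critical values. Second, if a point lies in the closure of a semialgebraic set, then some real analytic arc passes through that point at $s=0$ and lies in the set for all small $s>0$.

A stationary point is a critical point of $f$ restricted to the affine hull of the smallest face containing it. There are finitely many faces, so $\mathcal S$ is finite. It contains the minimum of $f$.

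Suppose the asserted inequality fails for every $C$. The semialgebraic set
$$\{(\mathbf x,\epsilon):\ \mathbf x\in\mathcal X,\ g(\mathbf x)<\epsilon\operatorname{dist}(f(\mathbf x),\mathcal S)\}$$
then has a point $(\mathbf z,0)$ in its closure. By continuity, $g(\mathbf z)=0$, so $f(\mathbf z)\in\mathcal S$. Select an analytic arc $(\mathbf x(s),\epsilon(s))$ as above, and put $\varphi(s):=f(\mathbf x(s))-f(\mathbf z)$. For small $s>0$,
$$|\varphi(s)|=\operatorname{dist}(f(\mathbf x(s)),\mathcal S)>0.$$
Since $\varphi$ is analytic and vanishes at zero, also $s|\varphi'(s)|\ge|\varphi(s)|/2$.

The slack $\psi(s)\ge0$ of each inequality defining $\mathcal X$ is analytic along the arc. Hence one constant $C$ satisfies $s|\psi'(s)|\le C\psi(s)$ for all slacks and all small $s>0$. Both points $\mathbf x(s)\pm s\mathbf x'(s)/C$ are therefore feasible. Using them in (2) gives
$$g(\mathbf x(s))\ge s|\varphi'(s)|/C\ge|\varphi(s)|/(2C),$$
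which contradicts $\epsilon(s)\to0$. ∎
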